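# The Penalized Maximal Invariant Predictor Is NP-Hard to Approximate, with a Sharp Threshold for One Invariant Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximal Invariant Predictor (MIP) of Koyama and Yamaguchi is the most informative feature $\Phi$ given which the target $Y$ and the environment $\mathcal E$ are independent. Its penalized form maximizes $I(Y;\Phi)-\lambda I(Y;\mathcal E|\Phi)$. We study how well this can be done in polynomial time when the training distribution is given exactly as a finite table, and features are unrestricted and may be randomized.

Suppose that some fair bit is exactly invariant and carries at least $\rho\in(0,1)$ bits about $Y$, so that the optimum is at least $\rho\ln2$ nats. Put $\Lambda=\lambda(1-\rho)/\rho$. As $\Lambda\to\infty$, a polynomial-time algorithm attains $(1-o(1))\rho/(4\ln\Lambda)$, and attaining $(1+o(1))\rho/(4\ln\Lambda)$ is NP-hard. Without this promise, every constant additive or multiplicative approximation is NP-hard, for every fixed rational $\lambda>0$. We also give tables that satisfy the hypotheses of the MIP optimality theorem once one unseen environment is added, yet on which it is NP-hard to beat the constant predictor out of distribution by a fixed margin.

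The lower bounds use polynomially many labels and environments. With a bounded number of labels, the objective can be approximated to any fixed additive accuracy in polynomial time.

## 1 Introduction

A predictor $Q(y|x)$ is optimal out of distribution (OOD) if its worst loss over all environments is as small as possible. Under the logarithmic loss, it minimizes

$$\max_e\ \mathbb E[-\ln Q(Y|X)\mid \mathcal E=e]. \tag{1}$$

Usually only some of the environments are observed. Koyama & Yamaguchi (2020), hereafter KY, show that (1) can still be solved through invariance. Their Theorem 3.6 assumes that one invariant feature generates all the others and that some invariant feature is *controllable*. It concludes that the invariant feature with the largest $I(Y;\Phi)$ gives an OOD optimal predictor. To search for this feature they move the constraint into a penalty, following a proposal of Huszár (2019):

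$$J_\lambda(\Phi)=I(Y;\Phi)-\lambda\, I(Y;\mathcal E|\Phi). \tag{2}$$

Their Inter Gradient Alignment (IGA) algorithm is derived as a surrogate for (2).

This leaves two questions. Could a better algorithm come with a guarantee for (2)? Do the hypotheses that make the MIP optimal also make a good predictor easy to find?

We answer both in the worst case. The learner is given the exact training distribution as a table and may use time polynomial in the size of that table. Sampling error and the choice of architecture therefore play no role. Our contributions are as follows.

1. When a fair invariant bit with at least $\rho$ bits of information is promised, we prove that it is NP-hard to guarantee $J_\lambda>(1+o(1))\rho/(4\ln\Lambda)$ as $\Lambda=\lambda(1-\rho)/\rho\to\infty$.
2. Under the same promise, we give an algorithm that matches this bound, including the constant $1/4$. Its output is a randomized feature.
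3. Without the promise, we show that (2) has no constant additive or multiplicative approximation unless $\mathrm P=\mathrm{NP}$.
4. We show that the hypotheses of KY's Theorem 3.6 do not make (1) tractable when the environment that witnesses controllability is unseen.

The numbers of labels and environments in our hard instances grow with the input. We make no claim about the behavior of IGA on any particular benchmark.

Section 2 fixes the setting and Section 3 states the results. Section 4 describes the algorithm and Section 5 constructs the hard datasets. The remaining proofs are in Appendices B and C.

## 2 Notations and Problem Setting

**Notation** Information is measured in nats, and $A\perp B$ denotes independence. A *density* on a finite set is a function $f\ge0$ whose mean under the uniform distribution is $1$. We write

$$\psi(t)=t\ln t-t+1,\qquad \mathrm{Ent}(f)=\mathbb E f\ln f=\mathbb E\,\psi(f).$$

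The letter $C$ denotes absolute constants.

**Formal Problem Statement** The input is a *table* of rational probabilities $P(x,y,e)$ on finite alphabets, in which every symbol has positive marginal probability. Its bit length is $N$. A *feature* $\Phi$ is the output of a channel applied to $X$, with a finite range of any size. It is *deterministic* if it is a function of $X$, and *invariant* if $Y\perp\mathcal E\,|\,\Phi$. Algorithms output features and predictors as tables. The parameters $\lambda$ and $\rho$ are rational constants that stay fixed as $N$ grows.

KY use deterministic features. Our lower bounds hold under either convention, because the good features that we plant are deterministic and the features that we rule out may be randomized.

**Invariance assumption** For $\rho\in(0,1)$, a *$\rho$-bit* is an invariant feature $B$ that is uniform on $\{\pm1\}$ and satisfies $I(Y;B)\ge\rho\ln2$. If a $\rho$-bit exists, then $\sup_\Phi J_\lambda(\Phi)\ge\rho\ln 2$ for every $\lambda$. Throughout,

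$$\Lambda=\lambda(1-\rho)/\rho .$$

## 3 Theory

### 3.1 Related theoretical works

The closest result is that of Gu et al. (2025). They prove that it is NP-hard to decide whether a linear model has a nontrivial invariant subset of covariates, even with two environments, and they deduce limits on efficient estimation. Zhou et al. (2026) obtain hardness for invariant subspaces from an assumed hard sparse-recovery problem.

Both results restrict the form of the feature, and both have inputs of small description and high dimension. In a table over $d$ binary covariates, all $2^d$ subsets can be tried in polynomial time. The difficulty that we identify remains after that search has become affordable. It concerns the unrestricted features of KY, and it survives randomization and approximate invariance. In exchange, we need many more labels and environments than Gu et al.

Our reduction passes through the Lagrangian of the privacy funnel (Makhdoumi et al., 2014). Bruno & Vaccaro (2026) prove that the privacy funnel is NP-hard to approximate within an additive error of order $|\mathcal X|^{-2}$. The gaps below do not shrink with the alphabet. We know of no earlier approximation threshold for (2).

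### 3.2 Limits of the Maximal Invariant Predictor

We begin with the lower bound for one bit.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is $\Lambda_0$ such that the following holds for all rational $\lambda>0$ and $\rho\in(0,1)$ with $\Lambda\ge\Lambda_0$. Among tables with $X\perp\mathcal E$ and $Y\perp\mathcal E$, it is NP-hard to distinguish these two cases:*

- *(YES) There is a deterministic $\rho$-bit.*
- *(NO) Every feature satisfies $J_\lambda(\Phi)\le(1+\varepsilon)\dfrac{\rho}{4\ln\Lambda}$.*

The objective of a given feature can be evaluated in polynomial time. So no polynomial-time algorithm can guarantee a larger value on all tables with a $\rho$-bit, unless $\mathrm P=\mathrm{NP}$. For randomized algorithms the corresponding collapse is $\mathrm{NP}\subseteq\mathrm{BPP}$. The next theorem shows that the bound is attained.

**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ there is $\Lambda_0$ such that the following holds for all rational $\lambda>0$ and $\rho\in(0,1)$ with $\Lambda\ge\Lambda_0$. Given any table that has a $\rho$-bit, a randomized polynomial-time algorithm outputs, with probability at least $2/3$, a feature with*

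$$J_\lambda(\Phi)\ge(1-\varepsilon)\frac{\rho}{4\ln\Lambda}.$$

Thus, as the penalty grows, the fraction of the promised information that can be guaranteed efficiently tends to zero like $1/\ln\lambda$. Without the promise of a single informative bit, even this much is unavailable.

**Theorem 3.3.** *Fix a rational $\lambda>0$, a number $\varepsilon>0$ and an integer $K\ge1$. It is NP-hard to distinguish tables that have a deterministic invariant feature with $I(Y;\Phi)\ge K\ln2$ from tables on which every feature has $J_\lambda(\Phi)\le\varepsilon$.*

Here $\lambda$ may be arbitrarily small. In the second case every feature has $I(Y;\Phi)\le\varepsilon+\lambda I(Y;\mathcal E|\Phi)$. Allowing a constant violation of invariance, however large, therefore does not help.

We now return to (1). When an invariant feature $B$ is independent of $\mathcal E$, the controllability condition of KY's Proposition 3.1 asks only for one environment in which $X\perp Y\,|\,B$. This suggests the following way to supply the unseen environment.

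**Definition 3.4.** *Let $P$ have $X\perp\mathcal E$ and $Y\perp\mathcal E$, and let $B$ be a deterministic $\rho$-bit. The* completion *$P^B$ adds one environment $e^*$. In it, $X$ has its usual marginal and $Y$ is drawn from $P(Y|B(X))$.*

**Theorem 3.5.** *Fix a rational $\rho\in(0,1)$ and $\gamma\in(0,1)$. There is a family of tables, each with $X\perp\mathcal E$, $Y\perp\mathcal E$ and at least one deterministic $\rho$-bit, with the following properties.*

1. *In every completion $P^B$, the bit $B$ is controllable and generates all deterministic invariant features. The optimal value of (1) is $H(Y)-\rho\ln2$, and the constant predictor $P(Y)$ has value $H(Y)$.*
2. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm maps every table in the family to a predictor whose value in (1) is at most $H(Y)-\gamma$ for at least one of its completions.*

The algorithm succeeds if its output is good for any one completion, so the obstacle is not uncertainty about which completion is true. If $e^*$ were observed, (1) would be a convex program. The hard step is extrapolating from the training environments.

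## 4 Clipped Gaussian Rounding Algorithm

Algorithm 1 handles tables with $Y\perp\mathcal E$. Other tables are easier and are treated in Section 4.2. We write $\mathrm{clip}_t$ for the projection of $\mathbb R$ onto $[-t,t]$.

> **Algorithm 1** Clipped Gaussian Rounding
>
> **Input:** a table $P$, the parameters $\lambda$ and $\rho$, and a small $\eta>0$.
>
> 1. Find vectors $u_x$ that maximize $s=\mathbb E\,\|\mathbb E[u_X|Y]\|^2$ subject to
> $$\|u_x\|\le1,\qquad \mathbb E\,u_X=0,\qquad \mathbb E[u_X|Y,\mathcal E]=\mathbb E[u_X|Y]. \tag{3}$$
> 2. Put $t=\sqrt{2(1+\eta)\ln\Lambda}$ and draw a standard Gaussian vector $G$.
> 3. With $G_0$ an independent standard Gaussian scalar, define
> $$Z_x=\langle G,u_x\rangle+\sqrt{1-\|u_x\|^2}\,G_0,\qquad \mu_G(x)=\frac{1-\eta}{t}\,\mathbb E_{G_0}\,\mathrm{clip}_t(Z_x).$$
> 4. Let $\Phi_G\in\{\pm1\}$ be the feature with $\mathbb E[\Phi_G|X=x]=\mu_G(x)$.
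> 5. Repeat steps 2–4 a constant number of times and return the feature with the largest $J_\lambda$.

### 4.1 Derivation of the algorithm

Let $B$ be a $\rho$-bit and put $q_\pm=P(Y|B=\pm1)$. Invariance gives

$$P(Y|e)-P(Y)=\big(P(B=1|e)-\tfrac12\big)(q_+-q_-). \tag{4}$$

Since $q_+\ne q_-$, the assumption $Y\perp\mathcal E$ forces $B\perp\mathcal E$, and hence $(B,Y)\perp\mathcal E$. So the scalars $u_x=\mathbb E[B|X=x]$ satisfy (3).

A sign with mean $a$ has divergence $\sum_{n\ge1}a^{2n}/(2n(2n-1))\le a^2\ln2$ from a fair sign. It follows that $\mathbb E\,(\mathbb E[B|Y])^2\ge I(Y;B)/\ln 2\ge\rho$. The program in step 1, which is semidefinite in the Gram matrix, therefore has value at least $\rho$.

The function $x\mapsto\langle G,u_x\rangle$ satisfies the linear constraints exactly, so any violation of invariance comes from clipping. Appendix C.1 shows that the information is at least about $\rho/(2t^2)$. It also shows that the violation is at most $(1-\rho)e^{-t^2/2}$, up to lower-order factors. Our choice of $t$ makes the penalty negligible.

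### 4.2 Few posteriors vs many posteriors

The search becomes convex once the possible posteriors of $Y$ are listed in advance. Call a finite set $\mathcal Q$ of rational distributions with full support an *$\eta$-cover* of $\Phi^*$ if every value $\phi$ has some $q\in\mathcal Q$ with $q\ge(1-\eta)P(Y|\phi)$.

**Lemma 4.1.** *Given a table, an $\eta$-cover $\mathcal Q$ of an unknown feature $\Phi^*$, and $\xi>0$, one can find a feature with*

$$J_\lambda(\Phi)\ge J_\lambda(\Phi^*)+(1+\lambda)\ln(1-\eta)-\xi$$

*in time polynomial in $N$, $1/\xi$ and the description length of $\mathcal Q$.*

If $Y\not\perp\mathcal E$, then (4) places $q_\pm$ on a known line, and a line has a small cover. This supplies the remaining case of Theorem 3.2. Covering the whole simplex gives the following statement, which explains why the lower bounds need many labels.

**Corollary 4.2.** *If $Y$ takes $m$ values, then $\sup_\Phi J_\lambda$ can be attained within an additive $\varepsilon\in(0,1)$ in time $(C(1+\lambda)/\varepsilon)^{Cm}\,\mathrm{poly}(N)$.*

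## 5 Hard Datasets

### 5.1 Setup

**Smooth Label Cover** An instance consists of a regular graph $(V,\mathcal C)$ and maps $\pi_{c,v}:[R]\to[R']$, one for each edge $c$ and each end $v$ of $c$. A labeling $\ell:V\to[R]$ *satisfies* $c=\{u,v\}$ if $\pi_{c,u}(\ell(u))=\pi_{c,v}(\ell(v))$. We use the following theorem of Guruswami et al. (2016), in the form given by Bhattacharyya et al. (2018, Theorem 2.2).

**Theorem 5.1.** *There is an absolute constant $\alpha>0$ such that, for all integers $k,M\ge1$ and suitable constants $R,R'$, it is NP-hard to distinguish these two cases:*

- *(YES) Some labeling satisfies every edge.*
- *(NO) Every labeling satisfies less than a $2^{-\alpha k}$ fraction of the edges.*

*This holds for instances with the following properties.*

1. *Every preimage $\pi_{c,v}^{-1}(l)$ has at most $d=4^k$ elements.*
2. *For every $v$ and $j\ne j'$, at most a $1/M$ fraction of the edges at $v$ have $\pi_{c,v}(j)=\pi_{c,v}(j')$.*
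3. *A set containing a $\beta$ fraction of the vertices induces at least a $\beta^2/2$ fraction of the edges.*

**The dataset** Give the two ends of each edge opposite signs $\sigma_{c,v}\in\{\pm1\}$. One observation is generated as follows.

1. Draw $X=(v,x)$ uniformly from $V\times\{\pm1\}^R$.
2. Form $W_1=(v,x')$. With probability $1/3$, put $x'=-x$. Otherwise obtain $x'$ by flipping each coordinate of $x$ independently with probability $1/4$.
3. Form $W_2=(c,z)$. Here $c$ is a uniformly random edge at $v$, and $z\in\{\pm1\}^{R'}$ has independent coordinates with means
$$\frac{\sigma_{c,v}}d\sum_{j\in\pi_{c,v}^{-1}(l)}x_j,\qquad l\in[R'].$$
4. Identify the range of $W_i$ with a cyclic group $\mathbb Z_{n_i}$. Draw the environment $\mathcal E=(\mathcal E_1,\mathcal E_2)$ uniformly from $\mathbb Z_{n_1}\times\mathbb Z_{n_2}$, independently of everything above.
5. With probability $\rho$, put $Y=(0,X)$. For each $i\in\{1,2\}$, with probability $(1-\rho)/2$, put $Y=(i,W_i+\mathcal E_i)$.

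Both $W_1$ and $W_2$ are uniform. For $W_2$, this holds because the graph is regular and the coordinates of $z$ depend on disjoint symmetric blocks of $x$. The table of $(X,Y,\mathcal E)$ has polynomial size.

The environment acts as a one-time pad. It hides $W_i$ from the information term of (2) and exposes it to the penalty.

### 5.2 Result

Write $\bar I(\Phi)=\tfrac12\big(I(W_1;\Phi)+I(W_2;\Phi)\big)$.

**Lemma 5.2.** *Every feature satisfies $I(Y;\Phi)=\rho I(X;\Phi)$ and $I(Y;\mathcal E|\Phi)=(1-\rho)\bar I(\Phi)$.*

**Proposition 5.3.** *If $\ell$ satisfies every edge, then $B(v,x)=x_{\ell(v)}$ is a $\rho$-bit. Conversely, every deterministic $\rho$-bit equals $\pm x_{\ell(v)}$ at each vertex $v$, for some $\ell$ that satisfies every edge.*

**Proposition 5.4.** *For every $\varepsilon\in(0,1)$ and all sufficiently large $\Lambda$, there are $k,M$ such that, in every NO instance, every feature satisfies*

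$$I(X;\Phi)-\Lambda\bar I(\Phi)\le\frac{1+\varepsilon}{4\ln\Lambda}.$$

By Lemma 5.2, $J_\lambda(\Phi)=\rho\,(I(X;\Phi)-\Lambda\bar I(\Phi))$. Taking $\Phi$ constant in that lemma shows that $Y\perp\mathcal E$, and $X\perp\mathcal E$ holds by construction. Theorem 3.1 now follows from Theorem 5.1 and Propositions 5.3 and 5.4.

## 6 Other Related Works

Invariant Risk Minimization (Arjovsky et al., 2019), Invariant Rationalization (Chang et al., 2020) and multi-domain calibration (Wald et al., 2021) pursue closely related forms of invariance. Rosenfeld et al. (2021) and Kamath et al. (2021) show that such objectives can select the wrong predictor. In Theorem 3.5 the MIP of the full family of environments is the right predictor, and the obstacle is finding it. The minimum of the penalty in (2) is the intrinsic information of Maurer & Wolf (1999).

Several of our tools come from hardness of approximation. Imposing Label Cover constraints on linear Fourier coefficients and decoding the large ones follows Arora et al. (2005), Guruswami et al. (2016) and Briët et al. (2017). Clipped Gaussian rounding is due to Feige & Langberg (2006) and Charikar & Wirth (2004). Khot & O'Donnell (2009) showed, under the Unique Games Conjecture, that its logarithmic loss is optimal for Max-Cut-Gain. They too mix two noise correlations and exploit a Gaussian tail.

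What we add is the embedding into invariance, an entropy inequality that covers unbounded posteriors with the exact constant, and the matching analysis of the rounding in terms of information.

## Appendix

## A Why a logarithm?

This section gives intuition only. The variable $W_1$ forces the posterior density of a nearly invariant feature to be close, at each vertex, to an affine function $1+\sum_ja_jx_j$. The variable $W_2$ forces the coefficients to agree along edges. Large coefficients would then reveal a good labeling.

If all coefficients are small, the sum is nearly Gaussian with variance $s=\sum_j a_j^2$ and carries about $s/2$ nats. A density cannot be negative, so the Gaussian tail below $-1$ causes a violation of about $e^{-1/(2s)}$. This is affordable only up to $s\approx1/(2\ln\Lambda)$, which gives $1/(4\ln\Lambda)$.

## B Proof of the Lower Bounds

If $X$ has density $f$, let $T_if$ be the density of $W_i$. If $f_\phi$ is the posterior density of $X$ given $\Phi=\phi$, then

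$$I(X;\Phi)=\mathbb E\,\mathrm{Ent}(f_\Phi),\qquad I(W_i;\Phi)=\mathbb E\,\mathrm{Ent}(T_if_\Phi). \tag{5}$$

The operator $T_1$ applies the same Markov operator $T$ at every vertex. On characters $\prod_{j\in A}x_j$ with $|A|=l$, the operator $T$ has eigenvalue $\nu_l=\frac23\,2^{-l}+\frac13(-1)^l$. Hence

$$\nu_1=0,\qquad |\nu_l|\ge\tfrac14\ \text{ for } l\ne1,\qquad Tg(x)\ge\tfrac13\,g(-x)\ \text{ for } g\ge0. \tag{6}$$

For $T_2$, put $\hat f_v(j)=\mathbb E_x[f(v,x)x_j]$. The definition of $W_2$ gives

$$\mathbb E_z\big[z_l\,T_2f(c,z)\big]=\frac1{2d}\sum_{v\in c}\sigma_{c,v}\sum_{j\in\pi_{c,v}^{-1}(l)}\hat f_v(j). \tag{7}$$

### B.1 Proofs of Lemma 5.2 and Proposition 5.3

*Proof of Lemma 5.2.* The first coordinate of $Y$ is independent of $(X,\mathcal E,\Phi)$, so we may condition on it. When it is $0$, the two quantities are $I(X;\Phi)$ and $I(X;\mathcal E|\Phi)=0$. When it is $i\in\{1,2\}$, the sum $W_i+\mathcal E_i$ is uniform and independent of $\Phi$. The two quantities are then $0$ and $\ln n_i-H(W_i|\Phi)=I(W_i;\Phi)$. $\square$

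*Proof of Proposition 5.3.* A deterministic fair bit $B$ has posterior densities $1\pm B$ and $I(X;B)=\ln2$. By Lemma 5.2, it is a $\rho$-bit exactly when $T_1B=T_2B=0$.

By (6), $T_1B=0$ means that $B(v,x)=\sum_ja_{v,j}x_j$ at each vertex. Such a function is $\pm1$-valued only if $\sum_j|a_{v,j}|=\sum_ja_{v,j}^2=1$. That is, $B(v,x)=s_vx_{\ell(v)}$ for a sign $s_v$ and a label $\ell(v)$. The blocks of $x$ are independent, so for this function

$$T_2B(c,z)=\frac1{2d}\sum_{v\in c}\sigma_{c,v}\,s_v\,z_{\pi_{c,v}(\ell(v))}.$$

This vanishes identically if and only if $\ell$ satisfies every edge and the signs agree along every edge. $\square$

### B.2 Densities on one cube

The first lemma is a standard exponential tilting estimate.

**Lemma B.1.** *Fix $\eta\in(0,1)$ and let $L$ be sufficiently large in terms of $\eta$. Let $S=\sum_ja_jx_j$, where the $x_j$ are independent fair signs. If $\max_j|a_j|\le L^{-2}$ and $\sum_ja_j^2\ge(1+\eta)/(2L)$, then*

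$$\mathbb E\,(S-1)_+^2\ge e^{-(1-\eta/3)L}.$$

*Proof.* Choose a partial sum $S_0$ whose variance $s$ lies between $(1+\eta)/(2L)$ and $(1+\eta)/(2L)+L^{-4}$. Put $b=1+\eta/8$ and $\theta=b/s\le2L$. Then $|\theta a_j|\le2/L$ for every $j$.

Tilt the signs in $S_0$ by $e^{\theta S_0}$. With sums taken over those signs, the logarithm of the normalizing constant is

$$\sum_j\ln\cosh(\theta a_j)=\theta^2s/2-O(1/L).$$

Under the tilted law, $S_0$ has mean $\sum_j a_j\tanh(\theta a_j)=b+O(L^{-2})$ and variance at most $s$. By Chebyshev's inequality, the event $|S_0-b|\le L^{-1/4}$ has tilted probability at least $1/2$. Its original probability is therefore at least

$$\tfrac12\exp\!\big(-\theta(b+L^{-1/4})+\theta^2s/2-O(1/L)\big)\ge\exp\!\Big(-\frac{b^2}{1+\eta}L-o(L)\Big).$$

Independently of this event, $S-S_0\ge0$ with probability at least $1/2$. On both events, $S-1\ge\eta/16$. Finally, $b^2/(1+\eta)\le1-47\eta/128<1-\eta/3$, so the constant factors and the $o(L)$ term are absorbed. $\square$

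**Lemma B.2.** *Let $g$ be a density on $\{\pm1\}^R$. Put $D=\mathrm{Ent}(Tg)$, $g_0=\min(g,6)$ and $a_j=\mathbb E[g_0x_j]$.*

1. *$\mathrm{Ent}(g)\le3D+3$.*
2. *$\mathbb E(g-g_0)\le18D$ and $\sum_ja_j^2\le6$.*
3. *Fix $\eta\in(0,1)$ and let $L$ be sufficiently large in terms of $\eta$. If $D\le e^{-(1-\eta/4)L}$ and $\max_j|a_j|\le L^{-2}$, then $\mathrm{Ent}(g)\le(1+2\eta)/(4L)$.*

*Proof.* (1) For $t\ge t'\ge0$ we have $t\ln t\ge t'\ln t'-1/e$. The last inequality in (6) then gives $D\ge(\mathrm{Ent}(g)-\ln3)/3-1/e$. The claim follows because $\ln3+3/e<3$.

(2) The function $\psi$ is nonnegative and increases on $[1,\infty)$. So (6) gives $\mathbb E[\psi(g/3);\,g>6]\le D$. For $t\ge2$ we have $\psi(t)\ge t/6$, and consequently

$$\psi(3t)=3\psi(t)+3t\ln3-2\le23\,\psi(t).$$

It follows that

$$\mathbb E[g;\,g>6]\le18D,\qquad \mathbb E[\psi(g);\,g>6]\le23D. \tag{8}$$

Bessel's inequality gives $\sum_ja_j^2\le\mathbb E g_0^2\le6$.

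(3) Put $U=\min(Tg,6)$. Since $\psi''\ge1/6$ on $(0,6]$, we have $(U-1)^2\le12\psi(U)\le12\psi(Tg)$. We also have $0\le U-Tg_0\le\min(6,T(g-g_0))$, so $\mathbb E(U-Tg_0)^2\le108D$. Together these give $\mathbb E(Tg_0-1)^2\le240D$.

Write $g_0-1=S+h$, where $S=\sum_ja_jx_j$ and $h$ has no linear part. Then $Tg_0-1=Th$, and (6) yields

$$\mathbb E h^2\le3840D. \tag{9}$$

Since $g_0\ge0$, we have $(-S-1)_+\le|h|$. By the symmetry of $S$, and for large $L$,

$$\mathbb E(S-1)_+^2\le3840D<e^{-(1-\eta/3)L}.$$

Lemma B.1 now shows that $s=\sum_ja_j^2<(1+\eta)/(2L)$.

It remains to convert this variance into entropy. Put $w=g_0-1\ge-1$ and $w_-=\max(-w,0)$. For $w\ge0$ we have $\psi(1+w)\le w^2/2$. For $w<0$ we have $\psi(1+w)=\sum_{n\ge2}|w|^n/(n(n-1))$. In both cases,

$$\psi(1+w)\le\tfrac12w^2+\tfrac12w_-^3 .$$

Considering separately $|S|\ge|h|$ and $|S|<|h|$, and using $w_-\le1$, we get $w_-^3\le8|S|^3+4h^2$. Moreover $\mathbb E|S|^3\le(\mathbb ES^4)^{3/4}\le3s^{3/2}$ and $\mathbb Ew^2=s+\mathbb Eh^2$. With (8) and (9),

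$$\mathrm{Ent}(g)\le\mathbb E\psi(g_0)+23D\le\frac s2+12s^{3/2}+CD\le\frac{1+2\eta}{4L}. \qquad\square$$

### B.3 Proof of Proposition 5.4

**Parameters** Put

$$\eta=\varepsilon/4,\qquad L=\ln\Lambda,\qquad \tau=L^{-2},\qquad \delta=\Lambda^{-(1-\eta/4)}.$$

Let $k$ be the least positive integer with $2^{-\alpha k}\le L^{-11}$. Then $d=4^k\le L^C$ for large $L$. Put $n_0=1536\,d^2/\tau^2$ and choose $M\ge8n_0^2/\tau$. We repeatedly use the fact that a fixed negative power of $\Lambda$ is eventually smaller than any fixed power of $1/L$. How large $\Lambda$ must be depends only on $\varepsilon$.

By (5), it suffices to rule out a density $f$ with

$$\mathrm{Ent}(f)-\frac\Lambda2\Delta>\frac{1+4\eta}{4L},\qquad\text{where }\Delta=\mathrm{Ent}(T_1f)+\mathrm{Ent}(T_2f). \tag{10}$$

Suppose that such an $f$ exists.

**Most vertices are regular** Put $p_v=\mathbb E_xf(v,x)$ and $g_v=f(v,\cdot)/p_v$, with $g_v=1$ if $p_v=0$. Let $D_v$ and $a_{v,j}$ be the quantities of Lemma B.2 for $g_v$. The chain rule gives

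$$\mathrm{Ent}(f)=\mathrm{Ent}(p)+\mathbb E_v[p_v\mathrm{Ent}(g_v)],\qquad \mathrm{Ent}(T_1f)=\mathrm{Ent}(p)+\mathbb E_v[p_vD_v].$$

Part 1 of Lemma B.2 implies $\mathrm{Ent}(f)\le3\Delta+3$. Then (10) forces $\Delta\le12/\Lambda$.

Call $v$ *regular* if $p_v\in[1/2,2]$ and $D_v\le\delta$. For $p_v$ outside that interval, $1+p_v\le C\psi(p_v)$. For $p_v$ inside it and $D_v>\delta$, we have $1+p_v\le3p_vD_v/\delta$. Therefore

$$\mathbb E_v[1+p_v;\ v\text{ not regular}]\le C\Delta/\delta\le C\Lambda^{-\eta/4}. \tag{11}$$

**Many vertices have a large coefficient** Call $v$ *heavy* if it is regular and $\max_j|a_{v,j}|>\tau$. Let $\beta$ be the fraction of heavy vertices. Apply part 3 of Lemma B.2 at regular vertices that are not heavy, and part 1 at all other vertices. With (11), this gives

$$\mathrm{Ent}(f)\le\frac{1+2\eta}{4L}+6\beta+3\Delta+C\Lambda^{-\eta/4}.$$

Comparing with (10), we obtain $\beta\ge\eta/(24L)\ge\tau$.

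**Most edges are consistent** For regular $v$, put $b_{v,j}=p_va_{v,j}$. Part 2 of Lemma B.2 gives

$$\sum_jb_{v,j}^2\le24,\qquad |b_{v,j}-\hat f_v(j)|\le36\delta.$$

Define the *long list* of $v$ as $\{j:|b_{v,j}|\ge\tau/(8d)\}$. It has at most $n_0$ elements. Call an edge $c$ *good* if the following three conditions hold.

- Both ends of $c$ are regular.
- At both ends, $\pi_{c,v}$ is injective on the long list of $v$.
- $\mathbb E_z|T_2f(c,z)-1|\le\Lambda^{-1/4}$.

By (11), the first condition fails on at most a $C\Lambda^{-\eta/4}$ fraction of the edges. By property 2 of Theorem 5.1, the second removes at most a further $n_0^2/M\le\tau/8$. Pinsker's inequality gives $\mathbb E_{c,z}|T_2f-1|\le\sqrt{2\Delta}\le5\Lambda^{-1/2}$, so the third removes at most $5\Lambda^{-1/4}$. In total, at most a $\tau/2$ fraction of the edges are not good.

The graph is regular, so at least a $\beta\ge\tau$ fraction of the edges have a heavy end. Thus at least a $\tau/2$ fraction are good and have a heavy end.

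On a good edge $c=\{u,v\}$, equation (7) shows that for every $l$,

$$\Big|\sum_{j\in\pi_{c,u}^{-1}(l)}b_{u,j}-\sum_{j\in\pi_{c,v}^{-1}(l)}b_{v,j}\Big|\le2d\Lambda^{-1/4}+72d\delta\le\frac\tau8. \tag{12}$$

**Decoding** Let $c=\{u,v\}$ be good, with $u$ heavy. Choose $j$ with $|b_{u,j}|>\tau/2$ and put $l=\pi_{c,u}(j)$. Each sum in (12) contains at most one index from the long list. Its other terms total at most $\tau/8$ in absolute value.

The first sum therefore has absolute value greater than $3\tau/8$, and by (12) the second has absolute value greater than $\tau/4$. Hence some $j'\in\pi_{c,v}^{-1}(l)$ has $|b_{v,j'}|>\tau/8$.

Now label each regular vertex independently and uniformly from its *short list* $\{j:|b_{v,j}|\ge\tau/8\}$, whenever that list is nonempty. Label the other vertices arbitrarily. A short list has at most $1536/\tau^2$ elements, a bound that does not involve $d$. The expected fraction of satisfied edges is at least

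$$\frac\tau2\Big(\frac{\tau^2}{1536}\Big)^2=\frac{L^{-10}}{2\cdot1536^2}>L^{-11}.$$

This is impossible in a NO instance. $\square$

### B.4 Proof of Theorem 3.3

We first amplify the penalty. Take a large constant integer $r$, and apply Proposition 5.4 with $1/2$ in place of $\varepsilon$ and $\Lambda'=\lambda(r-1)$ in place of $\Lambda$.

Draw $r$ independent copies $(X_i,W_{i,1},W_{i,2},\mathcal E_{i,1},\mathcal E_{i,2})$ of steps 1–4 in Section 5.1. The input is $(X_1,\dots,X_r)$, and the environment consists of all the pads. Draw $i_0$ uniformly from $[r]$ and $A_1,\dots,A_r$ uniformly from $\{1,2\}$, all independently. Put

$$Y=\Big(i_0,\ X_{i_0},\ \big(A_i,\ W_{i,A_i}+\mathcal E_{i,A_i}\big)_{i\ne i_0}\Big).$$

Given $i_0$ and $A$, the padded coordinates are uniform and independent of $(X,\Phi)$. Hence $I(Y;\Phi)=\frac1r\sum_iI(X_i;\Phi)$. Discarding $X_{i_0}$ from $Y$, and then using the independence of the copies, gives

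$$I(Y;\mathcal E|\Phi)\ge\mathbb E_{i_0,A}\,I\big((W_{i,A_i})_{i\ne i_0};\Phi\big)\ge\frac{r-1}r\sum_i\frac{I(W_{i,1};\Phi)+I(W_{i,2};\Phi)}2.$$

For each $i$, the variable $\Phi$ is a randomized feature of $X_i$. In a NO instance, Proposition 5.4 therefore gives $J_\lambda(\Phi)\le1/(2\ln\Lambda')$. This is at most $\varepsilon/K$ for large $r$.

In a YES instance, take $\Phi=(B(X_1),\dots,B(X_r))$ with $B$ from Proposition 5.3. Given $\Phi$, the copies remain independent and each $W_{i,a}$ remains uniform. So $\Phi$ is invariant, and $I(Y;\Phi)=\ln2$.

Finally, take $K$ independent copies $(X^{(i)},Y^{(i)},\mathcal E^{(i)})$ of this table. In a YES instance, the product of the features is invariant and carries $K\ln2$ nats. For an arbitrary feature $\Phi$ of the product, put $\Phi_i=(\Phi,Y^{(1)},\dots,Y^{(i-1)})$. This is a randomized feature of $X^{(i)}$, and the chain rule gives

$$I(Y;\Phi)=\sum_iI(Y^{(i)};\Phi_i),\qquad I(Y;\mathcal E|\Phi)\ge\sum_iI(Y^{(i)};\mathcal E^{(i)}|\Phi_i).$$

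Thus $J_\lambda(\Phi)\le\varepsilon$ in a NO instance. Since $r$ and $K$ are constants, the table has polynomial size. $\square$

### B.5 Proof of Theorem 3.5

Choose $k$ with $2^{-\alpha k}\le\gamma^6/128$, and take $M=1$. The family consists of the tables of Section 5.1 built from YES instances. Let $B$ be any deterministic $\rho$-bit. By Proposition 5.3, $B(v,x)=\pm x_{\ell(v)}$ for a labeling $\ell$ that satisfies every edge.

(1) The pair $(B,Y)$ has the same law in all environments of $P^B$, and $X\perp Y\,|\,B$ in $e^*$. So $B$ is invariant and controllable. The predictor $P(Y|B)$ has loss $H(Y)-\rho\ln2$ in every environment. It is Bayes optimal in $e^*$, and hence OOD optimal.

Let $A$ be a level set of a deterministic feature that is invariant in $P^B$. In a training environment,

$$P\big(Y=(0,a)\mid X\in A\big)=\rho\,\mathbf 1_A(a)/|A|.$$

In $e^*$, the same probability depends on $a$ only through $B(a)$. The two must agree, so $A$ is a union of level sets of $B$. Thus $B$ generates all deterministic invariant features.

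(2) Suppose that $Q$ has loss at most $H(Y)-\gamma$ in $e^*$. Put $h(X,Y)=Q(Y|X)/P(Y)$, and put $b(Y)=\mathbb E[B|Y]\in\{-1,0,1\}$. Relative to the product of its marginals, the law of $(X,Y)$ in $e^*$ has density $\omega=1+B(X)b(Y)\in\{0,1,2\}$.

Let $\zeta=\min(h-1,1)\in[-1,1]$. Checking the three values of $\omega$ gives

$$\omega\ln h\le(h-1)+(\omega-1)\zeta.$$

Under the product of the marginals, $\mathbb Eh=1$ and $\mathbb E[\omega\ln h]\ge\gamma$. Therefore $\mathbb E[B(X)b(Y)\zeta(X,Y)]\ge\gamma$, and some label $y$ satisfies $|\mathbb E[B(X)\zeta(X,y)]|\ge\gamma$.

For this $y$, give each vertex the list

$$\big\{j:\ |\mathbb E_x[\zeta((v,x),y)\,x_j]|\ge\gamma/2\big\}.$$

Each list has at most $4/\gamma^2$ elements, and at least a $\gamma/2$ fraction of the vertices have $\ell(v)$ in their list. By property 3 of Theorem 5.1, these vertices induce at least a $\gamma^2/8$ fraction of the edges. Choosing labels at random from the lists thus satisfies at least a $\gamma^6/128$ fraction of the edges in expectation.

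This expectation can be computed from $Q$ for every $y$ in polynomial time. In a NO instance it is smaller than $\gamma^6/128$, whatever $Q$ is. An algorithm as in the statement, stopped at its time bound, would therefore decide the problem of Theorem 5.1. $\square$

## C More details about the Algorithm

### C.1 Proof of Theorem 3.2 when $Y\perp\mathcal E$

Choose a rational basis for the functions of $x$ that satisfy the two linear constraints in (3). In that basis, the feasible Gram matrices form a bounded convex set of full dimension. The ellipsoid method (Grötschel et al., 1988) finds a feasible point within any fixed accuracy of the optimum. By Section 4.1, we may thus assume

$$s\ge(1-\eta)\rho,\qquad 1-s\le2(1-\rho).$$

Put $\vartheta=(1-\eta)/t$, $p_t=\Pr(|G_0|\le t)$ and $\kappa=4te^{-t^2/2}$. We may assume $t\ge1$.

**Information** Every $Z_x$ is a standard Gaussian, so integration by parts gives $\mathbb E_G[G\mu_G(x)]=\vartheta p_tu_x$. Consider

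$$F_y(G)=\mathbb E[\mu_G(X)|Y=y]-\mathbb E\,\mu_G(X).$$

Bessel's inequality and $\mathbb Eu_X=0$ give $\mathbb E_GF_y^2\ge\vartheta^2p_t^2\|\mathbb E[u_X|Y=y]\|^2$. Pinsker's inequality gives $I(Y;\Phi_G)\ge\frac12\mathbb E_YF_Y(G)^2$. Hence

$$\mathbb E_G\,I(Y;\Phi_G)\ge\tfrac12\vartheta^2p_t^2\,s. \tag{13}$$

**Penalty** Let $h(z)=z-\mathrm{clip}_t(z)$. We first show that, for unit vectors $u,u'$ and a standard Gaussian vector $\bar G$,

$$\mathbb E\big(h(\langle\bar G,u\rangle)-h(\langle\bar G,u'\rangle)\big)^2\le\kappa\|u-u'\|^2. \tag{14}$$

The function $h$ is $1$-Lipschitz and vanishes on $[-t,t]$. The square in (14) is therefore at most

$$\langle\bar G,u-u'\rangle^2\big(\mathbf 1\{|\langle\bar G,u\rangle|>t\}+\mathbf 1\{|\langle\bar G,u'\rangle|>t\}\big).$$

Split $u-u'$ into components parallel and orthogonal to $u$. Since $t\ge1$, the first term has expectation at most

$$\|u-u'\|^2\,\mathbb E[G_0^2;|G_0|>t]\le2te^{-t^2/2}\|u-u'\|^2.$$

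The second term is bounded in the same way, which proves (14).

Since $Y\perp\mathcal E$, the chain rule gives $I(Y;\mathcal E|\Phi_G)\le I(\mathcal E;\Phi_G|Y)$. The divergence between signs with means $a$ and $b$ is at most their $\chi^2$-divergence, $(a-b)^2/(1-b^2)$. Because $|\mu_G|\le1-\eta$, we obtain

$$I(Y;\mathcal E|\Phi_G)\le\frac1\eta\,\mathbb E\big(\mathbb E[\mu_G(X)|Y,\mathcal E]-\mathbb E[\mu_G(X)|Y]\big)^2.$$

Write $\mu_G(x)=\vartheta(\langle G,u_x\rangle-h_G(x))$, where $h_G(x)=\mathbb E_{G_0}h(Z_x)$. The linear part cancels in the last display by (3). Let $X'$ be a conditionally independent copy of $X$ given $Y$. Then

$$I(Y;\mathcal E|\Phi_G)\le\frac{\vartheta^2}\eta\,\mathbb E\,\mathrm{Var}(h_G(X)|Y)=\frac{\vartheta^2}{2\eta}\,\mathbb E\big(h_G(X)-h_G(X')\big)^2.$$

Apply Jensen's inequality in $G_0$, and then (14) to the unit vectors $\bar u_x=(u_x,\sqrt{1-\|u_x\|^2})$. These vectors satisfy

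$$\tfrac12\mathbb E\|\bar u_X-\bar u_{X'}\|^2=1-\mathbb E\|\mathbb E[\bar u_X|Y]\|^2\le1-s.$$

Therefore

$$\mathbb E_G\,I(Y;\mathcal E|\Phi_G)\le\vartheta^2\kappa(1-s)/\eta. \tag{15}$$

**Conclusion** Combining (13) and (15) with $\lambda(1-s)\le2\Lambda\rho$ gives

$$\mathbb E_G\,J_\lambda(\Phi_G)\ge\frac{\rho}{4\ln\Lambda}\cdot\frac{(1-\eta)^2}{1+\eta}\Big((1-\eta)p_t^2-\frac{4\Lambda\kappa}\eta\Big).$$

As $\Lambda\to\infty$, we have $p_t\to1$ and $\Lambda\kappa=4t\Lambda^{-\eta}\to0$. Choose $\eta$ small in terms of $\varepsilon$, and then $\Lambda_0$ large. The expectation is then at least $(1-\varepsilon/4)\rho/(4\ln\Lambda)$.

We always have $J_\lambda(\Phi_G)\le\ln2$. So each draw reaches $(1-\varepsilon/2)\rho/(4\ln\Lambda)$ with probability at least $\varepsilon\rho/(16\ln\Lambda)$, and a constant number of draws suffices.

Finite precision causes no difficulty. For a binary feature, $J_\lambda$ is a constant plus a fixed linear combination of $H(\Phi)$, $H(\Phi|Y)$, $H(\Phi|\mathcal E)$ and $H(\Phi|Y,\mathcal E)$. Each of these is uniformly continuous in $\mu_G$ under the maximum norm, with a modulus that does not depend on the table. It is enough to compute $\mu_G$ and $J_\lambda$ to a sufficiently small constant error. $\square$

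### C.2 Covers and the remaining case

*Proof of Lemma 4.1.* We have $J_\lambda(\Phi)=H(Y)-(1+\lambda)H(Y|\Phi)+\lambda H(Y|\Phi,\mathcal E)$. For a feature whose values index the members of $\mathcal Q$, define

$$F(\Phi)=H(Y)+(1+\lambda)\,\mathbb E\ln q_\Phi(Y)+\lambda H(Y|\Phi,\mathcal E).$$

Cross-entropy is at least entropy, so $F\le J_\lambda$. The second term of $F$ is linear in the channel and the third is concave. Hence $F$ can be maximized within $\xi$ by the ellipsoid method.

Map each value of $\Phi^*$ to a member of $\mathcal Q$ that covers its posterior, and call the result $\Phi$. Then

$$\mathbb E\ln q_\Phi(Y)\ge-H(Y|\Phi^*)+\ln(1-\eta),\qquad H(Y|\Phi,\mathcal E)\ge H(Y|\Phi^*,\mathcal E).$$

Thus $\max F\ge J_\lambda(\Phi^*)+(1+\lambda)\ln(1-\eta)$. $\square$

*Proof of Theorem 3.2 when $Y\not\perp\mathcal E$.* Choose $e$ with $P(Y|e)\ne P(Y)$. Let $a(y)$ be $P(y|e)/P(y)-1$, rescaled so that $\max_y|a(y)|=1$. By (4), the posteriors of a $\rho$-bit are $P(y)(1\pm\theta a(y))$ for some $|\theta|\le1$.

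For a small rational $\eta$, consider the distributions

$$P(y)\big(1+(1-\eta)\theta'a(y)\big),\qquad\theta'\in\eta\mathbb Z\cap[-1,1].$$

If $|\theta'-\theta|\le\eta$, then

$$1+(1-\eta)\theta'a-(1-\eta)(1+\theta a)\ge\eta-(1-\eta)\eta\ge0.$$

So these distributions form an $\eta$-cover of the bit. For small enough constants $\eta$ and $\xi$, Lemma 4.1 returns a feature with $J_\lambda\ge\rho/2$. This exceeds the required value. $\square$

*Proof of Corollary 4.2.* Put $n=\lceil m/\eta\rceil$, and let $\mathcal Q$ consist of the distributions whose entries are positive multiples of $1/n$. There are at most $(C/\eta)^m$ of them.

For any distribution $q$, the numbers $(\lfloor(n-m)q(y)\rfloor+1)/n$ dominate $(1-\eta)q(y)$ and sum to at most $1$. Adding the missing mass to one entry gives a member of $\mathcal Q$. So $\mathcal Q$ is an $\eta$-cover of every feature. Apply Lemma 4.1 with $\eta=\varepsilon/(4(1+\lambda))$ and $\xi=\varepsilon/2$. $\square$
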